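\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\def\WW{\mathcal{W}}
\def\ZZ{\mathcal{Z}}
\def\XX{\mathcal{X}}
\def\UU{\mathcal{U}}
\def\SSS{\mathcal{S}}
\def\MM{\mathcal{M}}
\def\NN{\mathcal{N}}
\def\GG{\mathcal{G}}
\def\EE{\mathcal{E}}
\def\RR{\mathbb{R}}
\def\Ball{\mathbb{B}}

\newtheorem{assum}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\title{When Can the Adaptive Terminal Set of Robust Variable-Horizon MPC Be Bounded A Priori?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the variable-horizon tube MPC scheme of Quartullo et al., which keeps a terminal equality constraint for as long as it can and then enlarges the terminal set. Its accuracy guarantee depends on an index $\bar N$ that is known only after the maneuver. It is shown that $\bar N$ never exceeds a number $L^\star$ that is independent of the initial state, the target trajectory, the constraint bounds and the disturbance sequence. For the minimum-time cost, $L^\star$ is exactly the worst case. The main contribution concerns when $L^\star$ is finite. The disturbance set is assumed to contain the origin in its interior and, for costs other than minimum time, the required cost decrease is taken below the original one by an arbitrarily small amount. For controllable systems of order at least two, polyhedral constraints with fixed normals and a smooth disturbance set, $L^\star$ is finite for almost every stabilizing gain. For general convex constraints and nonresonant poles, the gains that make it finite for all smooth disturbance sets are characterized: with one input, the poles must lie on a circle. A double integrator shows that smoothness cannot be dropped. For an input-constrained bank of oscillators of order $n$ under weak damping feedback, the bound improves on the fixed terminal set guarantee by a factor of order $\sqrt n$.
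\end{abstract}

\section{Introduction}
Variable-horizon Model Predictive Control (MPC) treats the duration of a maneuver as a decision variable, which suits tasks such as rendezvous with a moving object \cite{leomanni}. Its robust version is due to Richards and How \cite{richards}. Constraints are tightened by the sets $\SSS(j)$ of errors that a linear gain $K$ can accumulate in $j$ steps, as in \cite{chisci}, and the target region must be large enough to absorb these sets. For maneuvers of unrestricted length, the guaranteed accuracy is therefore $\SSS(\infty)$.

Quartullo, Bianchini, Garulli and Giannitrapani \cite{source} propose to aim at the target exactly, and to relax this requirement only when a feasibility and cost test fails. They prove that the final error lies in $\SSS(\bar N)$, where $\bar N$ is the horizon length at the last step that passed the test. In 300 simulations of a double integrator they find $\bar N\le3$, and they observe that the test tends to fail only near the target. However, their only advance estimate of $\bar N$ is the initial horizon length, which leads back to $\SSS(\infty)$ for long maneuvers. This raises the question addressed here: is there a bound on $\bar N$ that holds for all maneuvers and all disturbances?

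The established way to reconcile a terminal equality with disturbances is to derive the tightening from a policy that cancels each disturbance in finite time. One can use a nilpotent gain or, as in deadbeat robust MPC \cite{schildbach}, a nonlinear policy interpolated from the vertices of the disturbance set. Related vertex policies appear in \cite{ptmpc}, and linear tightening policies are optimized offline in \cite{shekhar,parsi22}. In these works the tightening is adapted to the policy, so they do not tell whether a given, non-deadbeat tightening already preserves the equality constraint. Conditions for recursive feasibility of a given tightening are derived in \cite{parsi23}, but they refer to one horizon and one set of constraint bounds.

In this paper, the scheme of \cite{source} is analyzed with its original tightening and terminal set update. Whenever a plan is shifted by one step, the tightening releases some margin. The worst-case $\bar N$ is governed by the time $L^\star$ needed to cancel a disturbance within that margin. Adding a nonlinear deadbeat response to the shifted plan is an idea found in \cite{schildbach}, the closest earlier work in this respect. The novelty is to determine when such a response fits inside the margins of a gain that is \emph{not} deadbeat. One might expect that it never does, because the margins decay exponentially and each of them is exhausted by the linear response to some disturbance. It turns out that it does for almost every gain if the plant is controllable and not scalar, the constraints have finitely many normals and the disturbance set is smooth. For general convex constraints, a necessary and sufficient condition is obtained under a nonresonance assumption. When the cost is not minimum time, both results require a slightly smaller cost decrease than the one used in \cite{source}.

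Section~\ref{sec:PF} recalls the control scheme. The bound and the conditions for its finiteness are established in Section~\ref{sec:main}. Two case studies are solved analytically in Section~\ref{sec:cases}, and Section~\ref{sec:concl} concludes.

\subsection*{Notation}
Minkowski sum and Pontryagin difference are written $\oplus$ and $\ominus$. The support function of a compact set $\mathcal A$ is $h_{\mathcal A}(c)=\max_{a\in\mathcal A}c^Ta$, and $\Ball$ is the Euclidean unit ball. A convex body is \emph{smooth} if it has a single unit outer normal at each boundary point, as ellipsoids do. For a sequence, $\Delta a_j=a_{j+1}-a_j$. The letter $C$ denotes constants that may change from line to line.

\section{Problem Formulation}\label{sec:PF}
The plant is
\begin{equation}
x(k+1)=Ax(k)+Bu(k)+w(k),\qquad w(k)\in\WW,
\end{equation}
with $x(k)\in\RR^n$ and $u(k)\in\RR^m$. It has to intercept a known trajectory $r(k)$. The constraint sets are
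\begin{equation}\label{eq:sets}
\begin{aligned}
\XX(k)&=\{x:\ c^Tx\le\bar x_k(c)\ \ \forall c\in\NN_x\},\\
\UU(k)&=\{u:\ d^Tu\le\bar u_k(d)\ \ \forall d\in\NN_u\}.
\end{aligned}
\end{equation}
The families of nonzero normals $\NN_x,\NN_u$ are fixed, while the bounds take arbitrary values in $\RR\cup\{+\infty\}$. The sets $\UU(k)$ are required to be bounded, so $\NN_u$ positively spans $\RR^m$. Finite families describe polyhedral constraints. Taking all nonzero vectors as normals describes general closed convex constraints.

Given a gain $K$, let $A_K=A+BK$, $\SSS(0)=\{0\}$ and $\SSS(j+1)=\SSS(j)\oplus A_K^j\WW$, with limit $\SSS(\infty)$. Problem $\mathbb P_k(x(k),\ZZ_f)$ is
\begin{equation}\label{eq:mpc}
\begin{aligned}
\min_{N\ge1,\,z,\,v}\quad&N+\gamma_z\sum_{j=0}^{N}\|z(j)-r(k+j)\|+\gamma_v\sum_{j=0}^{N-1}\|v(j)\|\\
\text{s.t.}\quad&z(0)=x(k),\quad z(j+1)=Az(j)+Bv(j),\\
&z(j)\in\XX(k+j)\ominus\SSS(j),\quad j=1,\dots,N-1,\\
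&v(j)\in\UU(k+j)\ominus K\SSS(j),\quad j=0,\dots,N-1,\\
&z(N)\in\{r(k+N)\}\oplus\ZZ_f,
\end{aligned}
\end{equation}
with $\gamma_z,\gamma_v\ge0$ and arbitrary norms. The case $\gamma_z=\gamma_v=0$ is called \emph{minimum time}. A \emph{maneuver} is any choice of $x(0)$, of $r(\cdot)$ and of the bounds in \eqref{eq:sets} for which $\mathbb P_0(x(0),\{0\})$ is feasible.

The adaptive terminal constraint scheme (ATCS) of \cite{source} has a parameter $\lambda>0$. At step $k$ it adopts a solution $(N_k^*,z_k^*,v_k^*)$, of cost $J_k^*$, in one of two ways:
\begin{itemize}
\item[(C1)] If $k=0$, or if the optimal cost of $\mathbb P_k(x(k),\{0\})$ is at most $J_{k-1}^*-\lambda$, that problem is used and $\ZZ_{f,k}=\{0\}$.
\item[(C2)] Otherwise $\ZZ_{f,k}=\ZZ_{f,k-1}\oplus A_K^{N_{k-1}^*-1}\WW$, and $\mathbb P_k(x(k),\ZZ_{f,k})$ is solved under the restriction $N\le N_{k-1}^*-1$.
\end{itemize}
Then $u(k)=v_k^*(0)$ is applied. If $N_k^*=1$, the maneuver ends at time $N_{ct}=k+1$. The index $\bar N$ is the value of $N_k^*$ at the last step of type (C1).

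A \emph{trajectory} will mean a sequence $\zeta(j)=(\xi(j),\nu(j))$ with $\xi(j+1)=A\xi(j)+B\nu(j)$. Its cost is
\[
\Gamma(\zeta)=\sum_j\bigl(\gamma_z\|\xi(j)\|+\gamma_v\|\nu(j)\|\bigr).
\]
A \emph{response to $w$} is a trajectory on $j\ge0$ with $\xi(0)=w$. The \emph{linear response} is $\Phi_jw=(A_K^jw,KA_K^jw)$. Let $1-\bar\lambda$ be its largest cost over $w\in\WW$. The following is assumed throughout.

\begin{assum}\label{as:1}
The set $\WW$ is compact and convex, with $0$ in its interior. The matrix $A_K$ is Schur, and $0<\lambda\le\bar\lambda$.
\end{assum}

By \cite[Theorems 1 and 2]{source}, every step of ATCS is feasible and
\begin{equation}\label{eq:known}
N_{ct}\le J_0^*/\lambda,\qquad x(N_{ct})-r(N_{ct})\in\SSS(\bar N).
\end{equation}
These facts are stated there for $\lambda=\bar\lambda$. The argument, recalled after Lemma~\ref{lem:shift}, also covers smaller $\lambda$. The problem is to bound $\bar N$ over all maneuvers and all disturbance sequences.

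\section{A Priori Bounds on the Terminal Set}\label{sec:main}
Define the \emph{margins} $\MM(j)=\MM_x(j)\times\MM_u(j)$ by
\begin{equation}
\begin{aligned}
\MM_x(j)&=\{\xi:\ c^T\xi\le h_{A_K^j\WW}(c)\ \ \forall c\in\NN_x\},\\
\MM_u(j)&=\{\nu:\ d^T\nu\le h_{KA_K^j\WW}(d)\ \ \forall d\in\NN_u\}.
\end{aligned}
\end{equation}
The set $\MM(j)$ is convex and contains $\Phi_j\WW$, hence the origin.

\begin{defn}
For $w\in\WW$, let $L(w)$ be the least $L$ for which some response $\zeta$ to $w$ satisfies
\begin{equation}\label{eq:L}
\zeta(j)\in\MM(j)\ \ \forall j,\qquad\zeta(j)=0\ \ \forall j\ge L,\qquad\Gamma(\zeta)\le1-\lambda,
\end{equation}
with $L(w)=\infty$ if there is none. The \emph{settling index} is $L^\star=\sup_{w\in\WW}L(w)$.
\end{defn}

The settling index does not depend on the maneuver. It is linked to ATCS by the usual shifting argument \cite{chisci,richards,schildbach}.

\begin{lem}\label{lem:shift}
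Let $N_k^*\ge2$, and let $\zeta$ be a response to $w(k)$ within the margins. Then
\[
\hat z(j)=z_k^*(j+1)+\xi(j),\qquad\hat v(j)=v_k^*(j+1)+\nu(j)
\]
is a plan of length $N_k^*-1$ that meets all constraints of \eqref{eq:mpc} at time $k+1$, except possibly the terminal one. Its cost is at most $J_k^*-1-\sigma_k+\Gamma(\zeta)$, where $\sigma_k=\gamma_z\|x(k)-r(k)\|+\gamma_v\|u(k)\|$.
\end{lem}
\begin{proof}
The initial condition and the dynamics hold by linearity. For $c\in\NN_x$ and $1\le j\le N_k^*-2$,
\[
c^T\hat z(j)\le\bar x_{k+1+j}(c)-h_{\SSS(j+1)}(c)+h_{A_K^j\WW}(c)=\bar x_{k+1+j}(c)-h_{\SSS(j)}(c).
\]
The inputs are treated in the same way. The cost bound is the triangle inequality.
\end{proof}

With the linear response, this plan is feasible in case (C2) and costs at most $J_k^*-\bar\lambda$. Hence the cost drops by at least $\lambda$ at every step. After the last step of type (C1) the horizons strictly decrease, so the final error lies in a sum of sets $A_K^i\WW$ with distinct $i<\bar N$. This gives \eqref{eq:known}. Other responses give the following result.

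\begin{thm}\label{thm:exact}
The following statements hold:
\begin{enumerate}
\item[(i)] If step $k$ is of type (C1) and step $k+1$ is of type (C2), then $N_k^*\le L(w(k))$. Hence, for all maneuvers and disturbances,
\[
\bar N\le L^\star,\qquad x(N_{ct})-r(N_{ct})\in\SSS(L^\star).
\]
\item[(ii)] In the minimum-time case, the supremum of $\bar N$ over all maneuvers and disturbances equals $L^\star$, whether finite or not.
\end{enumerate}
\end{thm}
\begin{proof}
(i) Suppose $L(w(k))\le N_k^*-1$, and use a response satisfying \eqref{eq:L} in Lemma~\ref{lem:shift}. The resulting plan ends at $z_k^*(N_k^*)=r(k+N_k^*)$ and costs at most $J_k^*-\lambda$, so step $k+1$ is of type (C1). For the second claim, the last step of type (C1) either has horizon $1\le L^\star$ or is followed by a step of type (C2).

(ii) Fix an integer $N$ with $2\le N\le L^\star$ and $w\in\WW$ with $L(w)\ge N$. Take
\[
x(0)=0,\quad w(0)=w,\quad\bar x_k(c)=h_{\SSS(k)}(c),\quad\bar u_k(d)=h_{K\SSS(k)}(d).
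\]
Let $r(N)=0$ and $r(k)\ne0$ for $k\ne N$. At time $0$ all tightened input sets equal $\{0\}$, and the zero plan meets the state constraints. Thus $N_0^*=N$.

At time $1$ the state is $w$ and the tightened sets are exactly the margins. Let $\mathcal R_j$ be the compact set of states reachable from $w$ in $j$ steps with inputs in the margins. Choose $r(j+1)\notin\mathcal R_j$ for $1\le j\le N-2$. Then $\mathbb P_1(w,\{0\})$ has no plan shorter than $N-1$. A plan of length $N-1$, extended by zeros, would give $L(w)\le N-1$. So step $1$ is of type (C2).

It remains to arrange that $N_1^*=1$, which yields $\bar N=N$. This is automatic if $N=2$. For $N\ge3$, note that $e=A_K^{N-1}w\ne0$, since otherwise the linear response would give $L(w)\le N-1$. Let $y$ minimize $e^Ty$ over $\mathcal R_1$, and set $r(2)=y-te$, with $t\in(0,1]$ such that $r(2)\ne0$. Then $r(2)\notin\mathcal R_1$, as required above, while $y\in\{r(2)\}\oplus\ZZ_{f,1}$. Hence $N_1^*=1$.
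\end{proof}

\begin{rem}
Statement (ii) concerns the index $\bar N$, and does not say that the error fills $\SSS(L^\star)$. Still, without further hypotheses the error itself can approach the boundary of $\SSS(\infty)$. Take minimum time, $A=B=1$, $A_K=\rho\in(0,1)$, $\WW=[-1,1]$, $|u|\le2$, $r\equiv0$, $w\equiv1$ and $x(0)=\sum_{j<N}(1+\rho^j)$. By induction, $x(k)=\sum_{j<N-k}(1+\rho^j)+\sum_{j=N-k}^{N-1}\rho^j$, the last sum is the radius of $\ZZ_{f,k}$, and the saturated plan of length $N-k$ is adopted. Thus $x(N)=\sum_{j<N}\rho^j$.
\end{rem}

A finite settling index also allows the tightening to be truncated. In contrast with invariant outer approximations of $\SSS(\infty)$ \cite{rakovic05}, the truncated sum need not be inflated.

\begin{cor}
If $L^\star<\infty$, then feasibility of every step, \eqref{eq:known} and $\bar N\le L^\star$ remain valid when $\SSS(j)$ is replaced by $\SSS(\min\{j,L^\star\})$ in \eqref{eq:mpc}.
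\end{cor}
\begin{proof}
Lemma~\ref{lem:shift} still applies if $\zeta(j)=0$ for $L^\star\le j\le N_k^*-2$. For $N_k^*\le L^\star$ this condition is void, so the linear response can be used. A step with $N_k^*>L^\star$ is of type (C1) by induction, and a response that vanishes from stage $L^\star$ on shows that the next step is also of type (C1).
\end{proof}

The rest of the section determines when $L^\star$ is finite. The positive results need a little room in the cost test.

\begin{assum}\label{as:2}
Either $\gamma_z=\gamma_v=0$, or $\lambda<\bar\lambda$.
\end{assum}

Let $\lambda_0=(\bar\lambda-\lambda)/2$. Responses will be built in two phases, each with an extra cost of at most $\lambda_0$. The first moves the state into the interior of $A_K^s\WW$ at some stage $s$. The second makes the slack so obtained grow geometrically, by means of the following property.

\begin{defn}
The margins are \emph{correctable} if there is $H>0$ such that, for all $s\ge0$ and $w\in\WW$, some trajectory $\chi$ leads from the state $0$ at stage $s$ to the state $-A_K^{s+n}w$ at stage $s+n$, with
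\[
\chi(j)\in H\MM(j),\qquad\|\chi(j)\|\le H\|A_K^s\|,\qquad s\le j<s+n.
\]
\end{defn}

For such a $\chi$, the trajectory
\begin{equation}\label{eq:block}
\zeta(j)=\theta\,\Phi_jw+\tau\chi(j),\qquad s\le j<s+n,
\end{equation}
leads from $\theta A_K^sw$ to $(\theta-\tau)A_K^{s+n}w$.

\begin{lem}\label{lem:fade}
Let Assumption~\ref{as:2} hold and let the margins be correctable. There is $\eta>0$ with the following property. For all $s\ge0$, $\delta\in(0,1]$ and $y\in(1-\delta)\WW$, the state $A_K^sy$ at stage $s$ can be driven to zero within the margins in
\[
T(\delta)=n\left\lceil\frac{\log(1/\delta)}{\log(1+\eta)}\right\rceil
\]
steps, at a cost that exceeds that of $(\Phi_jy)_{j\ge s}$ by at most $\lambda_0$. In particular, $L(y)\le T(\delta)$.
\end{lem}
\begin{proof}
Write $y=(1-\delta)w$ with $w\in\WW$. For $0<\eta\le1/H$, set
\[
\theta_i=\max\{0,1-(1+\eta)^i\delta\},\qquad\tau_i=\theta_i-\theta_{i+1}\le\eta(1-\theta_i).
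\]
Concatenate the blocks \eqref{eq:block} that start at stages $s+in$ with parameters $(\theta_i,\tau_i)$. Since $\theta_i+H\tau_i\le1$, they lie in the margins by convexity. The state is zero after $T(\delta)/n$ blocks. Since $\theta_i\le1-\delta$, the terms $\theta_i\Phi_jw$ cost no more than $(\Phi_jy)_{j\ge s}$. The terms $\tau_i\chi$ cost at most $\eta C(\gamma_z+\gamma_v)\sum_{j\ge0}\|A_K^j\|$, with $C$ independent of $s$, $\delta$ and $y$. This is at most $\lambda_0$ for small $\eta$.
\end{proof}

This already shows that large values of $\bar N$ are rare, whatever the shape of $\WW$.

\begin{cor}\label{cor:random}
Under the hypotheses of Lemma~\ref{lem:fade}, let the $w(k)$ be independent, with uniformly bounded densities. There are $C>0$ and $\vartheta<1$, independent of the maneuver, such that $\Pr(\bar N\ge N)\le C\vartheta^NJ_0^*/\lambda$ for $N\ge2$. In the minimum-time case the factor $J_0^*/\lambda$ can be omitted.
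\end{cor}
\begin{proof}
If $L(w)\ge N$, then $w\notin(1-\delta)\WW$ for $\delta=(1+\eta)^{-\lfloor(N-1)/n\rfloor}$. Such points occupy a fraction at most $n\delta$ of $\WW$, so $\Pr(L(w(k))\ge N)\le C\vartheta^N$. By Theorem~\ref{thm:exact}(i), $\bar N\ge N$ requires $L(w(k))\ge N_k^*\ge N$ at one of at most $J_0^*/\lambda$ steps. In the minimum-time case the $N_k^*$ are distinct. Conditioning on the past at each step then gives the bound $\sum_{i\ge N}C\vartheta^i$.
\end{proof}

\subsection{Polyhedral Constraints}
Let $\GG=\NN_x\cup K^T\NN_u$. Along the linear response, the constrained quantities are $g^TA_K^jw$ with $g\in\GG$. Each of them reaches its margin for some $w$. The point of the next result is that, if $\WW$ is smooth, only a few can do so for the same $w$.

\begin{thm}\label{thm:poly}
Let Assumption~\ref{as:2} hold, let $\NN_x,\NN_u$ be finite, and let $(A,B)$ be controllable. Consider the conditions:
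\begin{enumerate}
\item[(P1)] $A_K$ is invertible and $(g^T,A_K)$ is observable for each $g\in\GG$;
\item[(P2)] no positive power of $A_K$ is a multiple of the identity.
\end{enumerate}
Then:
\begin{enumerate}
\item[(i)] under (P1), the margins are correctable;
\item[(ii)] under (P1) and (P2), $L^\star<\infty$ if $\WW$ is smooth;
\item[(iii)] for $n\ge2$, (P1) and (P2) hold for Lebesgue almost every $K$.
\end{enumerate}
\end{thm}
\begin{proof}
(i) For $g\in\GG$ and $s\le j<s+n$, invertibility and observability give
\[
\|A_K^s\|\le C\|A_K^j\|\le C\sum_{i<n}\|g^TA_K^iA_K^j\|\le C\|g^TA_K^j\|,
\]
with constants independent of $s$. Since $\WW$ contains a ball and there are finitely many normals, $\MM(j)$ contains the ball of radius $\|A_K^s\|/C$ about the origin. By controllability, $-A_K^{s+n}w$ is reached from zero in $n$ steps along a trajectory of size at most $C\|A_K^s\|$. The claim follows.

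(ii) Call $(g,j)$ \emph{tight} for $w$ if $g^TA_K^jw=h_{A_K^j\WW}(g)$. In that case the nonzero vector $(A_K^j)^Tg$ is an outer normal of $\WW$ at $w$. Suppose that $(g,j)$ and $(g,j')$ are both tight, with $j<j'$. Smoothness gives $g^TA_K^{j'}=\alpha g^TA_K^j$ for some $\alpha>0$. Hence $g^TA_K^i(A_K^{j'-j}-\alpha I)=0$ for all $i\ge0$. Observability yields $A_K^{j'-j}=\alpha I$, which contradicts (P2).

So at most $|\GG|$ pairs are tight for any $w$, and one of any $|\GG|+1$ disjoint windows of stages contains no tight pair. The continuous function
\[
\psi(w)=\max_{s\in\{0,n,\dots,|\GG|n\}}\ \min_{g\in\GG,\ s\le j<s+n}\bigl(h_{A_K^j\WW}(g)-g^TA_K^jw\bigr)
\]
is therefore positive on $\WW$, and it has a positive minimum.

Given $w$, follow the linear response up to a maximizing $s$, and then apply \eqref{eq:block} with $\theta=1$ and $\tau=\delta$. The corrections $\chi$ are uniformly bounded. Hence one small $\delta>0$ ensures, for all $w$, that this block stays in the margins and adds at most $\lambda_0$ to the cost. The block ends at $A_K^{s+n}(1-\delta)w$, where Lemma~\ref{lem:fade} applies. The total cost is at most $1-\bar\lambda+2\lambda_0=1-\lambda$, so
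\[
L^\star\le(|\GG|+1)n+T(\delta).
\]

(iii) The conditions fail on a countable union of algebraic sets of gains. It is enough to find one $K$, not necessarily stabilizing, outside all of them. For real $\mu_i$ and $u_i\in\RR^m$, let $x_i=(\mu_iI-A)^{-1}Bu_i$, $i=1,\dots,n$. By controllability, vectors of this form span $\RR^n$. Hence $\det[x_1\cdots x_n]$, $c^Tx_i$ and $d^Tu_i$ are nonzero rational functions of the parameters, for all $c\in\NN_x$ and $d\in\NN_u$. Choose the parameters so that none of these functions vanishes and the $|\mu_i|$ are positive and distinct. The gain defined by $Kx_i=u_i$ satisfies $A_Kx_i=\mu_ix_i$ and $g^Tx_i\ne0$ for all $g\in\GG$. It thus satisfies (P1) and (P2).
\end{proof}

\begin{rem}
Under (P1), a finite $L^\star$ places $\SSS(L^\star)$ in the interior of $\SSS(\infty)$, so the improvement over the fixed terminal set is uniform over all maneuvers. Smoothness is used only to obtain $\min_\WW\psi>0$, which persists for polytopes close enough to a smooth body in the Hausdorff metric. For a polytope and the 1-norm cost, $L^\star\le L$ can be checked by one linear program per vertex, because \eqref{eq:L} is convex in $(w,\zeta)$.
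\end{rem}

\subsection{General Convex Constraints}
Now let all nonzero vectors be normals, so that
\[
\MM(j)=A_K^j\WW\times KA_K^j\WW.
\]
This class includes Euclidean thrust limits and the rotating visibility cone of \cite{source}. Some constraint is now tight at every stage for every boundary point of $\WW$, and the answer changes.

Call $A_K$ \emph{nonresonant} if its eigenvalues $\mu_1,\dots,\mu_n$ are nonzero and no ratio $\mu_i/\mu_l$, $i\ne l$, is a root of unity. In particular, they are simple. Let $q_i$ be right eigenvectors and $p_i$ the dual left eigenvectors, written as rows. Let
\[
\EE_i=\operatorname{span}_{\mathbb C}\{q_l:\ |\mu_l|\ge|\mu_i|\}
\]
be the space of modes that decay no faster than mode $i$.

\begin{thm}\label{thm:convex}
Let Assumption~\ref{as:2} hold, let all nonzero vectors be normals, and let $A_K$ be nonresonant. Consider the conditions:
\begin{enumerate}
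\item[(G1)] for each $i$ there is $x\in\EE_i$ with $BKx\in\EE_i$ and $p_iBKx\ne0$;
\item[(G2)] there are no $i$ and real $\beta\ge1$ with $p_iA=\beta\mu_ip_i$.
\end{enumerate}
Then $L^\star<\infty$ for every smooth $\WW$ if and only if both hold. More precisely:
\begin{enumerate}
\item[(i)] under (G1), the margins are correctable;
\item[(ii)] under (G1) and (G2), $L^\star<\infty$ if $\WW$ is smooth;
\item[(iii)] if (G2) fails, $L^\star=\infty$ for every $\WW$;
\item[(iv)] if (G1) fails, $L^\star=\infty$ for some ellipsoid $\WW$, which can be scaled at will.
\end{enumerate}
\end{thm}
\begin{proof}
(i) Fix $i$ and take $x$ from (G1). The vectors $A_K^{-l-1}BKx$, $0\le l<n$, span an $A_K$-invariant subspace that $p_i$ does not annihilate. As the eigenvalues are simple, this subspace contains $q_i$. Hence
\[
q_i=\sum_{l<n}A_K^{-l-1}BKx_{i,l},
\]
where the $x_{i,l}$ are complex multiples of $x$. Given $s$ and $w$, start from $\xi(s)=0$ and apply, for $0\le l<n$,
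\[
\nu(s+l)=K\bigl(\xi(s+l)+f_l\bigr),\qquad f_l=-\operatorname{Re}\sum_i(p_iw)\,\mu_i^s\,x_{i,l}.
\]
Then
\[
A_K^{-s-l}\xi(s+l)=\sum_{t<l}A_K^{-s-t-1}BKf_t.
\]
For $l=n$, the right-hand side equals $-\operatorname{Re}\sum_i(p_iw)\mu_i^sA_K^{-s}q_i=-w$, as required.

The operators $\mu_i^sA_K^{-s}$ are bounded on $\EE_i$ uniformly in $s$, and $\EE_i$ contains $x_{i,l}$ and $BKx_{i,l}$. So $A_K^{-s}f_l$ and $A_K^{-s}BKf_l$ are bounded uniformly in $s$ and $w$. The same then holds for $A_K^{-j}\xi(j)$ and $A_K^{-j}(\xi(j)+f_{j-s})$, $s\le j<s+n$. These vectors thus lie in $H\WW$ for a fixed $H$, which gives both bounds in the definition of correctability, after enlarging $H$ if necessary.

(ii) In the linear response to $w$, replace the input at stage $j$ by $KA_K^j((1-t)w+tw')$, where $w'\in\WW$ and $0<t<1$. This input is in $\MM_u(j)$. The next state is $A_K^{j+1}y$, with
\begin{equation}\label{eq:y}
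y=w+t\,A_K^{-j-1}BKA_K^j(w'-w).
\end{equation}
The claim is that, for suitable $j$ and $w'$, the point $y$ is interior to $\WW$ for all small $t>0$. For interior $w$, take $w'=w$. For a boundary point with outer normal $\ell$, it suffices by smoothness that the increment in \eqref{eq:y} has a negative product with $\ell$.

Suppose that no choice of $j$ and $w'$ achieves this. Then, for each $j$, the row $-\ell^TA_K^{-j-1}BKA_K^j$ belongs to the normal cone of $\WW$ at $w$, so it equals $\alpha_j\ell^T$ with $\alpha_j\ge0$. Setting $\pi_j=\ell^TA_K^{-j}$ and using $BK=A_K-A$, one gets
\[
\pi_jA_K^{-1}A=(1+\alpha_j)\pi_j .
\]
The numbers $1+\alpha_j$ are eigenvalues of $A_K^{-1}A$, so they take finitely many values. By van der Waerden's theorem \cite{vdw}, every finite coloring of the natural numbers contains monochromatic arithmetic progressions of any length. Hence $1+\alpha_j$ has a constant value $\beta\ge1$ on some progression $j_0,j_0+a,\dots,j_0+(n-1)a$, with $a\ge1$.

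By the Cayley--Hamilton theorem, the complex span of the corresponding rows $\pi_j$ is invariant under $A_K^{-a}$. It therefore contains a left eigenvector of $A_K^{-a}$. By nonresonance this matrix has simple eigenvalues, so the eigenvector is a multiple of some $p_i$. Then $p_iA_K^{-1}A=\beta p_i$, which contradicts (G2). The claim is proven.

For each $w$, fix such $j$ and $w'$. If the modified response is continued linearly from $A_K^{j+1}y$, its cost exceeds that of the linear response by at most $Ct(\gamma_z+\gamma_v)$. Here $C$ depends on $j$, but not on the starting point in $\WW$. Fix $t$ so that this excess is at most $\lambda_0$ and $y$ is interior. By continuity, the same $(j,w',t)$ gives $y\in(1-\delta)\WW$, for some $\delta>0$, at all starting points in a neighborhood of $w$ in $\WW$. By Lemma~\ref{lem:fade}, $L(\cdot)\le j+1+T(\delta)$ on that neighborhood. Finitely many such neighborhoods cover $\WW$.

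(iii) Let $p_iA=\beta\mu_ip_i$, and scale $p_i$ so that $\operatorname{Re}p_i\ne0$. Then $p_iBK=(1-\beta)\mu_ip_i$. A response within the margins has $\nu(j)=KA_K^jw_j$ with $w_j\in\WW$. So $a_j=\operatorname{Re}(\mu_i^{-j}p_i\xi(j))$ obeys
\[
a_{j+1}=\beta a_j-(\beta-1)\operatorname{Re}(p_iw_j).
\]
If $\xi(0)$ maximizes $\operatorname{Re}(p_iw)$ over $\WW$, induction gives $a_j\ge a_0>0$. The response never vanishes.

(iv) Let (G1) fail for $i$, and let $\Pi$ be the spectral projector onto the modes with $|\mu_l|<|\mu_i|$. Its kernel is $\EE_i$. The functional $p_iBK$ vanishes on $\ker\Pi\cap\ker\Pi BK$, so
\begin{equation}\label{eq:factor}
|p_iBKx|\le C\bigl(\|\Pi x\|+\|\Pi BKx\|\bigr)\qquad\forall x.
\end{equation}
A response within the margins has $\xi(j)=A_K^jy_j$ and $\nu(j)=KA_K^jw_j$, with $y_j,w_j\in\WW$. The vector $x=A_K^j(w_j-y_j)$ satisfies $BKx=A_K^{j+1}(y_{j+1}-y_j)$. Let $\omega=\max_{w\in\WW}\|\Pi w\|$. Then \eqref{eq:factor} gives
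\[
|\mu_i|^{j+1}\,|p_i(y_{j+1}-y_j)|\le C\rho^j\omega,
\]
where $\rho<|\mu_i|$ and $C$ do not depend on $\WW$. Summing over $j$ shows that $L(w)<\infty$ implies $|p_iw|\le C\omega$.

The space $\EE_i$ is closed under conjugation, so it contains a real unit vector $e$ with $p_ie\ne0$. The ellipsoid $\WW=(I+tee^T)\Ball$ contains $(1+t)e$, while its value of $\omega$ does not depend on $t$. The inequality therefore fails for large $t$, and it also fails for every scaled copy of $\WW$.
\end{proof}

The conditions translate into a pole placement rule.

\begin{cor}
In the setting of Theorem~\ref{thm:convex}, suppose that the $\mu_i$ have the same modulus and that no eigenvalue of $A$ has the form $\beta\mu_i$ with $\beta\ge1$. Then $L^\star<\infty$ for every smooth $\WW$. If $m=1$, equality of the moduli is necessary for this conclusion.
\end{cor}
\begin{proof}
The hypothesis on $A$ gives (G2), whose case $\beta=1$ says that $p_iBK\ne0$. Since $\EE_i=\mathbb C^n$, (G1) follows. Conversely, let $m=1$, let (G1) hold, and suppose $|\mu_l|<|\mu_i|$. Condition (G1) for $l$ gives $p_lB\ne0$. Then $BKx\in\EE_i$ implies $p_lBKx=0$ and so $Kx=0$. This contradicts (G1) for $i$.
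\end{proof}

For a controllable pair of even order, such poles can always be assigned: take conjugate pairs on one circle with generic angles.

\begin{rem}
If the weights are not both zero and $\lambda=\bar\lambda$, as in \cite{source}, Assumption~\ref{as:2} fails and a weaker conclusion is obtained. For $0<\sigma<\bar\lambda$, let $L_\sigma$ be the settling index computed with $\bar\lambda-\sigma$ in place of $\lambda$. It is finite under the remaining hypotheses of Theorem~\ref{thm:poly}(ii) or \ref{thm:convex}(ii). By Lemma~\ref{lem:shift}, a switch from (C1) at step $k$ to (C2) requires $N_k^*\le L_\sigma$ or $\sigma_k<\sigma$. For $\gamma_z>0$, the target is thus near either in time or in distance.
\end{rem}

\section{Case Studies}\label{sec:cases}
Both case studies use the minimum-time cost. The first shows the effect of corners in $\WW$. The second measures how much smaller than $\SSS(\infty)$ the set $\SSS(L^\star)$ can be.

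\subsection{Double Integrator}
Let
\[
A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad K=\begin{bmatrix}-\kappa&\rho_1+\rho_2-2\end{bmatrix},
\]
with $0<\rho_2<\rho_1<1$ and $\kappa=(1-\rho_1)(1-\rho_2)$, so that the poles are $\rho_1$ and $\rho_2$. The normals are those of upper and lower bounds on position, velocity and input. The example in \cite{source} has $\rho_1=0.8$, $\rho_2=0.7$ and $\WW=[-0.1,0.1]\times[-0.4,0.4]$.

On the eigenvector $(1,\rho_i-1)$, position, velocity and input equal $1$, $\rho_i-1$ and $(\rho_i-1)^2$. Hence (P1) and (P2) hold. So $L^\star$ is finite for every smooth $\WW$, and Corollary~\ref{cor:random} applies to every $\WW$. For boxes, however, the worst case is unbounded.

\begin{prop}\label{prop:box}
Let $\WW=[-\bar w_1,\bar w_1]\times[-\bar w_2,\bar w_2]$ and $\bar w=(\bar w_1,\bar w_2)$. Then:
\begin{enumerate}
\item[(i)] $L(\bar w)=\infty$;
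\item[(ii)] there are constant bounds $|x_2|\le\bar v$, $|u|\le\bar u$ with the following property. With no position bound, $r\equiv0$ and $w(0)=\bar w$, for every large $N$ some initial state at rest has $N_0^*=N$ and step $1$ of type (C2).
\end{enumerate}
\end{prop}
\begin{proof}
Let $b_j=(\rho_1^j-\rho_2^j)/(\rho_1-\rho_2)\ge0$. Then
\[
A_K^j=\begin{bmatrix}\kappa\sum_{i\ge j}b_i&b_j\\-\kappa b_j&\Delta b_j\end{bmatrix},\qquad KA_K^j=\begin{bmatrix}-\kappa\Delta b_j&\Delta^2b_j\end{bmatrix}.
\]
The sequence $\Delta b_j$ changes sign once: it is nonnegative for $j<s$ and negative for $j\ge s$, for some $s\ge1$. Moreover, $\Delta^2b_j=-\kappa b_j+(\rho_1+\rho_2-2)\Delta b_j$ is nonpositive for $j<s$, and it is positive from some $s'>s$ on.

Let $\phi_j$ be the velocity in the linear response to $\bar w$. Let $m_j^v$ and $m_j^u$ be the half-widths of the velocity and input margins. The signs above give
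\begin{equation}\label{eq:tight}
\Delta\phi_j=-m_j^u\ \ (j<s),\qquad\phi_j=-m_j^v\ \ (j\ge s),\qquad\Delta\phi_j=m_j^u\ \ (j\ge s').
\end{equation}

(i) By the first two relations, any response to $\bar w$ within the margins has velocity at least $\phi_j$ at every stage. Its position is then at least the first entry of $A_K^j\bar w$, which is positive.

(ii) The tightened bounds are $U_j=\bar u-\sum_{i<j}m_i^u$ and $V_j=\bar v-\sum_{i<j}m_i^v$. Take $\bar u>\sum_{i\ge0}(m_i^u+m_i^v)$, and define $\bar v$ by $V_{s+1}=U_0+\dots+U_s$. Then $V_j>0$ and $U_j>\sum_im_i^v$ for all $j$. Put
\[
e_N(j)=\min\Bigl\{\sum_{i<j}U_i,\ V_j,\ \sum_{i=j}^{N-1}U_i\Bigr\},\qquad0\le j\le N.
\]
Every rest-to-rest plan of length $N$ has velocity at least $-e_N(j)$. The profile $-e_N$ is itself feasible, since $|\Delta e_N(j)|\le U_j$. The distance $D_N=\sum_je_N(j)$ increases strictly with $N$. So $x(0)=(D_N,0)$ gives $N_0^*=N$, and the optimal velocity profile is $-e_N$. For large $N$, the third term attains the minimum only for $j>s'$. The first term attains it for $j\le s+1$, and exceeds the second for $j>s+1$.

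At time $1$, the shifted plan plus the linear response has velocity $\hat y_j=-e_N(j+1)+\phi_j$. It ends at $A_K^{N-1}\bar w$, whose position is positive. Suppose that $\mathbb P_1(x(1),\{0\})$ has a plan of length at most $N-1$. Pad it with zeros to length $N-1$, and let $y_j$ be its velocity. Then $y_0=\hat y_0$, and \eqref{eq:tight} gives $y_j\ge\hat y_j$ for all $j\le N-2$, as follows.
\begin{itemize}
\item For $j<s$, one has $\Delta\hat y_j=-U_{j+1}-m_j^u=-U_j\le\Delta y_j$. This covers $j\le s$.
\item If $j>s$ and $e_N(j+1)=V_{j+1}$, then $\hat y_j=-V_j\le y_j$.
\item In the remaining case $j\ge s'$, and $y_{N-1}=0$ implies
\[
y_j\ge-\sum_{i=j}^{N-2}(U_{i+1}+m_i^u)=\hat y_j-\phi_{N-1}\ge\hat y_j.
\]
\end{itemize}
The plan thus ends at a positive position, which is a contradiction. Hence step $1$ is of type (C2).
\end{proof}

With the gain and disturbance set of \cite{source}, but other constraint bounds, the terminal set can therefore be enlarged arbitrarily far from a fixed target. Statement (ii) does not exclude a later return to (C1); unbounded values of $\bar N$ follow from (i) and Theorem~\ref{thm:exact}(ii). By Corollary~\ref{cor:random}, random simulations are unlikely to reveal them. Replacing the box by the smooth set $\WW\oplus\delta\Ball$, for any $\delta>0$, makes $L^\star$ finite.

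\subsection{Weakly Damped Oscillators}
Let $n$ be even, and let $A$ be block diagonal with planar rotations by angles $\theta_1,\dots,\theta_{n/2}$. These angles and $\pi$ are assumed to be linearly independent over the rationals. Let $B=b$ be a unit vector whose components in the blocks have equal length. Only the input is constrained, $\WW=\Ball$, and $K=-\epsilon b^TA$ is a weak damping feedback. Norms are Euclidean. Up to scaling, $n=2$ describes the out-of-plane motion in orbital rendezvous.

\begin{prop}\label{prop:osc}
As $\epsilon\to0^+$, in the Hausdorff metric,
\[
\epsilon\,\SSS(\infty)\to n\,\Ball,\qquad\epsilon\,\SSS(L^\star)\to c_n\Ball,
\]
where $\sqrt n\le c_n\le\sqrt{3n}$ and $c_2=\pi/2$.
\end{prop}
\begin{proof}
Let $b_j=A^{-j-1}b$. A response reaches zero at stage $L$ if and only if $w=-\sum_{j<L}b_j\nu(j)$, and the margins are $|\nu(j)|\le\|KA_K^j\|$. Comparing support functions, $L^\star\le L$ holds if and only if
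\begin{equation}\label{eq:zono}
\sum_{j<L}\|KA_K^j\|\,|p^Tb_j|\ge1\qquad\text{for all unit vectors }p.
\end{equation}

The powers of $A_K$ are estimated by averaging. The matrices $Y_j=A^{-j}A_K^j$ obey $Y_{j+1}=(I-\epsilon b_jb_j^T)Y_j$. The sums $R_j=\sum_{i<j}(b_ib_i^T-I/n)$ are bounded, because their entries are combinations of geometric sums with unimodular ratios different from one. Let $\rho=1-\epsilon/n$ and $\tilde Y_j=(I+\epsilon R_j)Y_j$. Then $\tilde Y_0=I$ and $\tilde Y_{j+1}=(\rho I+O(\epsilon^2))\tilde Y_j$, uniformly in $j$. Hence $\|\tilde Y_j-\rho^jI\|\le(\rho+C\epsilon^2)^j-\rho^j$. Together with $\|Y_j-\tilde Y_j\|\le C\epsilon\|\tilde Y_j\|$, this gives
\begin{equation}\label{eq:avg}
\sum_{j\ge0}\|Y_j-\rho^jI\|=O(1).
\end{equation}
In particular, $A_K$ is Schur for small $\epsilon$. Uniformly in $L\le\infty$ and unit $p$,
\begin{equation}\label{eq:SL}
\epsilon\,h_{\SSS(L)}(p)=n(1-\rho^L)+O(\epsilon).
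\end{equation}

By \eqref{eq:avg}, the sum in \eqref{eq:zono} equals $\epsilon\sum_{j<L}\rho^j|p^Tb_j|+O(\epsilon)$. Time averages of a continuous function along a minimal rotation of a torus converge uniformly to its mean \cite{walters}. So the averages of $|p^Tb_j|$ over long windows converge to $\mathrm E|X_p|$, uniformly in the position of the window and, by equicontinuity, in $p$. Here
\[
X_p=\sqrt{2/n}\,\sum_l\|p^{(l)}\|\cos\varphi_l,
\]
where $p^{(l)}$ is the component of $p$ in block $l$ and the $\varphi_l$ are independent uniform angles. Splitting the sum into such windows shows that it equals $n(1-\rho^L)\,\mathrm E|X_p|+o(1)$, uniformly in $L$ and $p$.

Set $c_n=1/\min_p\mathrm E|X_p|$. Since $\mathrm EX_p^2=1/n$ and $\mathrm EX_p^4\le3/n^2$, H\"older's inequality gives $\sqrt n\le c_n\le\sqrt{3n}$. Also, $c_2=1/\mathrm E|\cos\varphi_1|=\pi/2$. In all cases $c_n<n$, so \eqref{eq:zono} yields $n(1-\rho^{L^\star})\to c_n$. The result follows from \eqref{eq:SL}.
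\end{proof}

For a single oscillator, the accuracy guaranteed over all maneuvers is thus asymptotically $\pi/4$ times that of the fixed terminal set. In general the ratio lies between $1/\sqrt n$ and $\sqrt{3/n}$.

\begin{rem}
This improvement cannot be certified by responses that are linear in $w$. If $\nu(j)=k_j^Tw$ stays within the margins and cancels every $w$ in $L$ steps, then $I=-\sum_{j<L}b_jk_j^T$ with $\|k_j\|\le\|KA_K^j\|$. Taking traces gives $n\le n(1-\rho^L)+O(\epsilon)$, so $\epsilon\SSS(L)\to n\Ball$. The nonlinear responses are needed only in the analysis, and ATCS never computes them.
\end{rem}

\section{Conclusions}\label{sec:concl}
The a posteriori index of variable-horizon MPC with adaptive terminal constraints has been bounded by a settling index that does not depend on the maneuver and is exact for minimum time. Under the stated assumptions and for smooth disturbance sets, this index is finite for almost every gain when the constraints are polyhedral. For general convex constraints and nonresonant poles, finiteness for all such sets is equivalent to two algebraic conditions. Box disturbances can make the index infinite.

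The constants in the general constructions have not been optimized, and they do not account for the very small values of $\bar N$ observed in \cite{source}. Sharper estimates for specified constraint bounds, and a characterization of finiteness for general polytopic disturbance sets, remain open.

\begin{thebibliography}{99}

\bibitem{leomanni}
M.~Leomanni, R.~Quartullo, G.~Bianchini, A.~Garulli, and A.~Giannitrapani, ``Variable-horizon guidance for autonomous rendezvous and docking to a tumbling target,'' {\em Journal of Guidance, Control, and Dynamics}, vol.~45, no.~5, pp.~846--858, 2022.

\bibitem{richards}
A.~Richards and J.~P. How, ``Robust variable horizon model predictive control for vehicle maneuvering,'' {\em International Journal of Robust and Nonlinear Control}, vol.~16, no.~7, pp.~333--351, 2006.

\bibitem{chisci}
L.~Chisci, J.~A. Rossiter, and G.~Zappa, ``Systems with persistent disturbances: predictive control with restricted constraints,'' {\em Automatica}, vol.~37, no.~7, pp.~1019--1028, 2001.

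\bibitem{source}
R.~Quartullo, G.~Bianchini, A.~Garulli, and A.~Giannitrapani, ``Robust variable-horizon MPC with adaptive terminal constraints,'' arXiv:2410.08807, 2024.

\bibitem{schildbach}
G.~Schildbach, ``Deadbeat robust model predictive control: robustness without computing robust invariant sets,'' arXiv:2311.06880, 2023.

\bibitem{ptmpc}
S.~V. Rakovi\'c, B.~Kouvaritakis, M.~Cannon, C.~Panos, and R.~Findeisen, ``Parameterized tube model predictive control,'' {\em IEEE Transactions on Automatic Control}, vol.~57, no.~11, pp.~2746--2761, 2012.

\bibitem{shekhar}
R.~C. Shekhar and J.~M. Maciejowski, ``Optimal constraint tightening policies for robust variable horizon model predictive control,'' in {\em 51st IEEE Conference on Decision and Control}, 2012.

\bibitem{parsi22}
A.~Parsi, P.~Anagnostaras, A.~Iannelli, and R.~S. Smith, ``Computationally efficient robust MPC using optimized constraint tightening,'' arXiv:2204.02142, 2022.

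\bibitem{parsi23}
A.~Parsi, M.~Bartos, A.~Srivastava, S.~Gros, and R.~S. Smith, ``Once upon a time step: a closed-loop approach to robust MPC design,'' arXiv:2303.11021, 2023.

\bibitem{rakovic05}
S.~V. Rakovi\'c, E.~C. Kerrigan, K.~I. Kouramas, and D.~Q. Mayne, ``Invariant approximations of the minimal robust positively invariant set,'' {\em IEEE Transactions on Automatic Control}, vol.~50, no.~3, pp.~406--410, 2005.

\bibitem{vdw}
B.~L. van~der Waerden, ``Beweis einer Baudetschen Vermutung,'' {\em Nieuw Archief voor Wiskunde}, vol.~15, pp.~212--216, 1927.

\bibitem{walters}
P.~Walters, {\em An Introduction to Ergodic Theory}, ch.~6. Springer, 1982.

\end{thebibliography}
\end{document}
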